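# What Synthetic Weights Estimate with Many Source Populations: A Tobit Law under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic decomposition and synthetic control predict a counterfactual with the convex combination of source populations that best fits the target. With many sources, many combinations fit equally well in the population, and estimation error decides among them. We determine how it decides. Suppose that the sources differ through $p$ latent traits and have independent Gaussian errors whose covariance matrices are proportional but otherwise arbitrary. When the fit is imperfect and at least $p+3$ sources are used, the law of the unpenalized weights is dominated by a Tobit model in the latent traits, up to a small perturbation and a factor that is polynomial for fixed $p$. This inequality holds in finite samples and in every dimension. As the number of sources grows, under overlap, rank and signal conditions and with finitely many noise levels, the prediction approaches a one-parameter family of reweighting decompositions. Every member of the family occurs. One end is a nonnegative, precision-weighted Oaxaca–Blinder reweighting. The other end, reached whenever the weights are sparse, is entropy balancing on the latent traits *applied to the noisiest sources only*.

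**Key words:** Counterfactual Predictions, Synthetic Decomposition, Synthetic Control, Entropy Balancing, Kac–Rice Formula

**JEL Classification:** C13, C21, C54

## 1. Introduction

A government considering a policy outside its own experience can look at regions that have tried it. Canen and Song (2023) turn this idea into a method. They choose the convex combination of source regions that best reproduces the target's outcome-policy relationship on a matched group, and carry the weights over to the remaining individuals. Their theory for the estimated weights keeps the number of sources fixed and requires the sources' relationships to be linearly independent. They leave open whether many sources cause overfitting and how sources should be selected.

If many populations differ through a few traits, linear independence fails, and a whole polytope of weights fits the target exactly. These weights generally give different predictions unless the counterfactual is affine in the traits. The estimator still returns a single answer, selected by the first-stage errors. The same happens in the synthetic control method of Abadie, Diamond, and Hainmueller (2010). Ferman (2021) shows that the selected weights balance the traits, but that does not say which balancing weights are selected.

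In this paper we answer this question for independent Gaussian errors with proportional covariances. Our first result concerns an imperfect fit that uses at least $p+3$ sources. The weights then behave, in the sense of a large deviation inequality, like

$$
w_k\ \propto\ \frac1{\sigma_k}\Big(\frac{\alpha+\beta'u_k}{\sigma_k}+z_k\Big)_+,\qquad z_k\ \text{i.i.d. }N(0,1),
$$

where $u_k\in\mathbf R^p$ and $\sigma_k$ are the traits and the noise level of source $k$. The error covariance, the strength of the traits and the position of the target are unrestricted. They act only through the $p+1$ numbers $(\alpha,\beta)$. No transferability condition is used.

Our second result identifies the prediction as the number of sources grows. It requires finitely many noise levels, overlap between the target and the noisiest sources, and rank and signal conditions. Balance then determines $\beta$, which leaves a curve of decompositions indexed by $\alpha$. When the fraction of sources with positive weight tends to zero, the method performs entropy balancing on traits that it never observes, although its objective contains no entropy. It also discards all but the noisiest sources. Thus estimating a good source more precisely can remove it from the prediction.

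Our third result shows that with white noise the whole curve is attained. The transition occurs when the number of sources is of the order of the square root of the number of matched cells.

**Related Literature** Ferman and Pinto (2021) and Hirshberg (2021) show that errors in the sources act as a ridge penalty. This accounts for the minimum variance end of our curve. Our proof that the traits are balanced is a version of the argument of Ferman (2021). Arkhangelsky and Hirshberg (2023) and Liao, Shi, and Zheng (2025) put entropy into the objective explicitly, as in Hainmueller (2012). Abadie and L'Hour (2021) discuss interpolation bias and add a penalty to reduce it. We know of no earlier derivation of exponential tilting, or of the concentration on the noisiest sources, for the unpenalized method.

The reduction of a Gaussian convex program to a thresholded Gaussian vector is familiar from the convex Gaussian min-max theorem (Thrampoulidis, Oymak, and Hassibi (2015), Miolane and Montanari (2021)). That approach compares optimal values, and needs concentration and curvature to pass to the solutions. We bound the law of the solution directly and need neither. The Kac–Rice formula has been applied to empirical risk minimizers in the proportional regime by Asgari, Montanari, and Saeed (2025). We control its determinant by Steiner's parallel map, an idea from integral geometry (see Adler and Taylor (2007)).

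Section 2 presents the finite-sample results, Section 3 the limits, and Section 4 concludes. The Supplemental Note contains all proofs.

## 2. The Law of the Synthetic Weights

### 2.1. The Target and the Source Populations

Let $\hat m_k\in\mathbf R^d$ collect the estimated conditional average outcomes of population $k$ at $d$ points of the matched group. The target is $k=0$ and the sources are $k=1,\dots,K$. In synthetic control, $\hat m_k$ is the pre-treatment outcome path. The weights and the prediction are

$$
\hat w\in\arg\min_{w\in\Delta_{K-1}}\Big\|\hat m_0-\sum_{k=1}^K w_k\hat m_k\Big\|^2,\qquad \hat\theta=\sum_{k=1}^K\hat w_k\theta_k .
$$

Here $\Delta_{K-1}$ is the simplex, and $\theta_k$ is the conditional average outcome of source $k$ integrated over the target's unmatched group. We omit the matched group's contribution, which does not involve $\hat w$. Estimating the $\theta_k$ changes $\hat\theta$ by at most their largest estimation error.

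**Assumption 2.1.** For $k=1,\dots,K$,

$$
\hat m_k=a+Fu_k+\sigma_k\Gamma Z_k ,
$$

where the $Z_k$ are i.i.d. $N(0,I_d)$ and independent of $\hat m_0$. The vector $a$, the $d\times p$ matrix $F$, the traits $u_k\in\mathbf R^p$, the noise levels $\sigma_k\in[1/\kappa,1]$ and the symmetric positive semidefinite matrix $\Gamma$ are nonrandom.

Write $\Sigma=\Gamma^2$. The error structure is exact when a common linear smoother is applied to normal cell means from samples that differ only in size. Then $\sigma_k$ is inversely proportional to the square root of the sample size. The errors may also represent real idiosyncratic differences between populations. The researcher need not know any of these quantities.

### 2.2. A Tobit Law

Let $r=\hat m_0-\sum_k\hat w_k\hat m_k$. We say that the fit is ***imperfect*** on the event $\mathcal E=\{\Gamma r\ne0\}$. For invertible $\Sigma$ this means $r\neq0$. On $\mathcal E$, define

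$$
\nu=\frac{\Gamma r}{\|\Gamma r\|},\qquad 
\ell(u)=\frac{r'(a+Fu-\hat m_0+r)}{\|\Gamma r\|},\qquad 
\hat\eta_k=\frac{\ell(u_k)}{\sigma_k}. \tag{1}
$$

The ***index*** $\hat\eta$ belongs to the linear space

$$
V=\big\{\big((\alpha+\beta'u_k)/\sigma_k\big)_{k\le K}:\alpha\in\mathbf R,\ \beta\in\mathbf R^p\big\}.
$$

Let $\hat S$ be the support of $\hat w$ and $\hat s=|\hat S|$. The first-order conditions read

$$
\hat\eta_k+\nu'Z_k\le0\ \text{ for all }k,\ \text{ with equality for }k\in\hat S. \tag{2}
$$

Put $\hat v_k=\sigma_k\hat w_k$. Let $\hat t$ be the unique positive multiple of $\hat v$ that satisfies $\hat t'(\hat t-\hat\eta)=\hat s$. Thus $\hat w_k\propto\hat t_k/\sigma_k$.

For $A\subset V\times\mathbf R_+^K$, let $A^\epsilon$ consist of the pairs $(\tilde\eta,\tilde t)\in V\times\mathbf R_+^K$ at sup-norm distance less than $\epsilon$ from some $(\eta,t)\in A$ for which $t$ and $\tilde t$ have the same support.

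**Theorem 2.1.** *Suppose that Assumption 2.1 holds, and let $z\sim N(0,I_K)$. There is an absolute constant $C$ such that for every Borel set $A$, integer $s\ge p+3$, $R\ge1$ and $\epsilon\in(0,1]$,*

$$
P\big\{\mathcal E,\ \hat s=s,\ \|\hat\eta\|_\infty\le R,\ (\hat\eta,\hat t)\in A\big\}
\le\Big(\frac{\kappa sR}{\epsilon}\Big)^{C(p+1)}\sup_{\eta\in V}P\big\{\big(\eta,(\eta+z)_+\big)\in A^\epsilon\big\}.
$$

The factor depends on the number of sources used, but not on $K$, $d$, $F$, $\Sigma$ or the target. The theorem is one-sided: it transfers exponential inequalities from independent censored normal variables to the synthetic weights.

For example, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$
\psi(x)=\mathbf E(x+z_1)_+=x\Phi(x)+\phi(x),\qquad 
\pi_k(\eta)=\frac{\psi(\eta_k)/\sigma_k}{\sum_j\psi(\eta_j)/\sigma_j}.
$$

**Corollary 2.1.** *Suppose that Assumption 2.1 holds. Fix $\theta_1,\dots,\theta_K\in[-1,1]$ and $\gamma\in(0,1/2]$, and let*

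$$
\hat x=(p+1)\log\big\{\kappa\hat s(2+\|\hat\eta\|_\infty)\big\}+\log(1/\gamma).
$$

*On $\mathcal E$, outside an event of probability at most $\gamma$,*

$$
\Big|\hat\theta-\sum_k\pi_k(\hat\eta)\theta_k\Big|\le C\kappa\,\{\log(eK/\hat s)\}^{1/4}\sqrt{\hat x/\hat s},
$$

*and, if $\hat s\ge p+3$, also $|\hat s-\sum_k\Phi(\hat\eta_k)|\le C(\sqrt{\hat s\hat x}+\hat x)$. The constant $C$ is absolute.*

The size of the index enters only through a logarithm, and it is easy to bound. Let $\hat u=\sum_k\hat w_ku_k$. Suppose that the convex hull of the traits lies between the balls of radii $\delta$ and $1$ around $\hat u$. By (2), $\ell$ is at most $\max_k\|Z_k\|$ on this hull, and so is $|\ell(\hat u)|$. Hence $\|\hat\eta\|_\infty\le3\kappa\max_k\|Z_k\|/\delta$.

## 3. Counterfactual Predictions with Many Sources

### 3.1. A Family of Decompositions

Now let $K\to\infty$ with $p$ and $\kappa$ fixed. The quantities $d,a,F,\Gamma$ may vary with $K$. We measure traits from those of the target, so that $u_0=0$.

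**Assumption 3.1.** (i) $\hat m_0=a+\sigma_0\Gamma Z_0$, where $\sigma_0>0$ is fixed and $Z_0\sim N(0,I_d)$ is independent of the other errors.

(ii) The nonrandom triples $(u_k,\sigma_k,\theta_k)$ lie in a fixed compact set in which $\sigma$ takes finitely many values. Their empirical distribution $G_K$ converges weakly to $G$.

(iii) $G\{\sigma=1\}>0$, and $0$ is interior to the convex hull of the support of $u$ under $G(\cdot\mid\sigma=1)$.

(iv) $\operatorname{rank}(\Sigma)/\log K\to\infty$, $\ \log d=o(K)$, and

$$
K^{-1}\operatorname{tr}\Sigma+(\operatorname{tr}\Sigma^2)^{1/2}\log K=o\big(\lambda_{\min}(F'F)\big).
$$

Condition (iii) requires overlap with the noisiest sources. The last display is used only to show that $\hat u\to_P0$. If $F$ has full column rank, it holds for any shape of the spectrum of $\Sigma$ once the errors are small enough.

For $\alpha\in[-\infty,\infty]$ define

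$$
\varrho_{\alpha,\beta}(u,\sigma)=
\begin{cases}
\sigma^{-2}(1+\beta'u)_+, & \alpha=+\infty,\\
\sigma^{-1}\psi\big((\alpha+\beta'u)/\sigma\big), & \alpha\in\mathbf R,\\
1\{\sigma=1\}\exp(\beta'u), & \alpha=-\infty .
\end{cases}
$$

Let $\beta_\alpha$ solve the balance equation $\int u\,\varrho_{\alpha,\beta}\,dG=0$, and let $Q_\alpha$ be the probability measure proportional to $\varrho_{\alpha,\beta_\alpha}G$. Lemma A.4 shows that $Q_\alpha$ is well defined and weakly continuous on $[-\infty,\infty]$.

Both ends are classical. With equal noise levels and no truncation, $\int\theta\,dQ_{+\infty}$ is the linear regression prediction at the target's traits. This is the Oaxaca–Blinder counterfactual in the reweighting form of Kline (2011). The measure $Q_{-\infty}$ has the form of the logit reweighting of DiNardo, Fortin, and Lemieux (1996), calibrated to moments as in entropy balancing.

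### 3.2. The Limit of the Prediction

Let $\hat\alpha=\ell(0)$.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold. Then $P(\mathcal E)\to1$, and the following statements hold.*

*(i) For every continuous function $h$,*

$$
\sum_k\hat w_k\,h(u_k,\sigma_k,\theta_k)-\int h\,dQ_{\hat\alpha}\ \to_P\ 0 .
$$

*(ii) We have $\hat\alpha\to_P-\infty$ if and only if $\hat s/K\to_P0$. In that case*

$$
\sum_{k:\sigma_k<1}\hat w_k\to_P0
\qquad\text{and}\qquad
\hat\theta\to_P\frac{\mathbf E_G[\theta\exp(\beta_{-\infty}'u)\mid\sigma=1]}{\mathbf E_G[\exp(\beta_{-\infty}'u)\mid\sigma=1]} .
$$

*A sufficient condition is $\operatorname{rank}(\Sigma)/K\to0$.*

The curve depends only on $G$, and the ratio $\hat s/K$ in (ii) is observed. The next result shows that no part of the curve can be dropped. Let $\mathcal M(\alpha)=\int\varrho_{\alpha,\beta_\alpha}dG$ for real $\alpha$, with $\mathcal M(-\infty)=0$ and $\mathcal M(\infty)=\infty$.

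**Theorem 3.2.** *Suppose in addition that $\Sigma$ is a multiple of $I_d$, that $K/d\to0$, and that $\sqrt d/K\to\chi\in[0,\infty]$. Then $\mathcal M$ is an increasing bijection from $[-\infty,\infty]$ to $[0,\infty]$, and $\hat\alpha\to_P\mathcal M^{-1}(\chi/\sigma_0)$.*

### 3.3. Examples

**Example 1 (Exact Copies of the Target Are Discarded):** Let $u_k$ equal $-1$, $0$ and $1$ in equal shares, and let $\theta_k=u_k^2$ for the sources and the target. A third of the sources are exact copies of the target, so synthetic transferability holds. The true value is $0$, and weights that balance the trait give predictions throughout $[0,1]$. By symmetry $\beta_\alpha=0$.

With equal sample sizes, $\hat\theta\to_P2/3$. Now quadruple the sample sizes of the copies, so that they have $\sigma_k=1/2$. In the regime $\chi=\infty$ of Theorem 3.2, the limit improves to $1/3$. When the weights are sparse, it moves to $1$, the worst value that balance allows. These conclusions persist however small the errors are. ∎

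**Example 2 (Interactions Are Balanced):** Many sources can also help. Suppose that the noise levels are equal and that two traits are independent under $G$, with means $\mu_1$ and $\mu_2$. Let $\theta$ be the product of the traits, so that the true value is $0$. Exponential tilting preserves independence, and hence sparse weights give $\hat\theta\to_P0$. At the other end of the curve, absent truncation, the limit is $-\mu_1\mu_2$. ∎

## 4. Conclusion

Under our assumptions, a synthetic prediction from many sources is a reweighting decomposition on latent traits. Overfitting takes a definite form: as the weights become sparse, they move from precise sources to noisy ones. This gives a reason to select sources with comparable sample sizes. It also shows that a close fit on the matched group does not steer the weights toward the sources that individually resemble the target.

Our proofs use Gaussian errors with proportional covariances in an essential way. Whether the Tobit law extends beyond this case remains open.

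---

# Supplemental Note

## A.1. Notation and Preliminary Lemmas

Let $\phi_j$ be the standard normal density on $\mathbf R^j$, and let $c=(1/\sigma_k)_k\in V$. The constant $C$ may change from line to line. It is absolute in Sections A.2 and A.3.

For $0<\delta\le R$, the set $\{\eta\in V:\|\eta\|_\infty\le R\}$ has a sup-norm $\delta$-net with at most $(3R/\delta)^{p+1}$ points. Shifting the net by $-\delta c$ gives a *lower net*, which approximates each $\eta$ from below within $2\kappa\delta$ in every coordinate. Shifting by $\delta c$ gives an *upper net*.

**Lemma A.1.** *Almost surely on $\mathcal E$, the minimizer $\hat w$ is unique, the points $\hat m_k$, $k\in\hat S$, are affinely independent, and (2) is strict off $\hat S$.*

**Proof:** The residual $r$ is unique. By Carathéodory's theorem, some minimizer has an affinely independent support $S$. Then $r$ is the residual from projecting $\hat m_0$ on the affine hull of these sources, which does not involve $Z_k$ for $k\notin S$. For each of the finitely many sets $S$, equality in (2) at some $k\notin S$ therefore has probability zero. So every minimizer is supported in $S$. ∎

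**Lemma A.2.** *Let $f$ be a function with convex sublevel sets on an open convex subset of a Euclidean space. Suppose that $f$ is $C^2$ with nonzero gradient on an open set $\mathcal O$. Put*

$$
n=\nabla f/\|\nabla f\|,\qquad B=(I-nn')\nabla^2f\,(I-nn')/\|\nabla f\| .
$$

*Then $B\succeq0$. For each $\tau>0$, the map $x\mapsto x+\tau n(x)$ is one-to-one on $\mathcal O$, with Jacobian $\det(I+\tau B)$.*

**Proof:** A negative second derivative in a direction orthogonal to $n$ would give a strict local maximum along a line, contradicting the convexity of sublevel sets. Hence $B\succeq0$.

Convexity also gives $n(x)'(\tilde x-x)\le0$ whenever $f(\tilde x)\le f(x)$. If two such points have the same image, then $0\ge n(x)'(\tilde x-x)=\tau\{1-n(x)'n(\tilde x)\}$. So $n(x)=n(\tilde x)$ and $x=\tilde x$. The Jacobian follows because the derivative of $n$ is $(I-nn')\nabla^2f/\|\nabla f\|$. ∎

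## A.2. Proof of Theorem 2.1

Condition on $\hat m_0$. Fix $S$ with $|S|=s$, and let $P_S$ be the probability of the event in the theorem together with $\hat S=S$. Vectors in $\mathbf R^S$ are extended by zero when needed.

Let $V_S\subset\mathbf R^S$ be the restriction of $V$, let $q\le p+1$ be its dimension, and let $\Pi$ be the orthogonal projection onto it. Let $Z$ and $D$ be the matrices with columns $Z_k$ and $c_k(a+Fu_k-\hat m_0)$, $k\in S$. The rows of $D$ lie in $V_S$.

For $x=(g,y)\in\mathbf R^d\times V_S$ with $c_S'y>0$, put

$$
r(x)=-\frac{Dy+\Gamma g}{c_S'y},\qquad f(x)=\tfrac12\|r(x)\|^2 .
$$

The sublevel sets of $f$ are convex cones. On $\mathcal O=\{x:\Gamma r(x)\ne0\}$, define $\nu(x)$ and $\eta(x)\in V$ by (1). Direct differentiation, and the fact that $f$ is homogeneous of degree zero, give

$$
\nabla f=-\frac{\|\Gamma r\|}{c_S'y}\,(\nu,\eta_S),\qquad g'\nu+y'\eta_S=0. \tag{A.1}
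$$

In the notation of Lemma A.2, $n=-(\nu,\eta_S)/L$ with $L=(1+\|\eta_S\|^2)^{1/2}$. Put $H=LB$. Define $l>0$ and $h>0$ by

$$
l-h=y'\eta_S,\qquad lh=s .
$$

On $\mathcal O_R=\{x\in\mathcal O:\|y\|\le1,\ \|\eta\|_\infty\le R\}$, each of $l,h,L$ is at most $\Lambda=2R\sqrt s$.

Let $\mathbb S_+$ be the set of unit vectors in $\mathbf R^S$ with positive entries. If $\hat S=S$ and $\xi=\hat v_S/\|\hat v\|$, then at $x=(Z\xi,\Pi\xi)$ we have $r=r(x)$, $\hat\eta=\eta(x)$ and $\hat t=l\xi$.

**Step 1: A change of variables.** Let $T(\xi)$ and $N(x)$ be orthonormal frames of $\xi^\perp$ and $\nu^\perp$. They can be chosen smooth locally, which suffices by partitioning the domain. By (A.1), the equations $Z\xi=g$ and $Z'\nu+\eta_S=0$, with $x=(g,\Pi\xi)$, hold exactly when

$$
Z=g\xi'+(NW-\nu\eta_S'T)T'
$$

for a $(d-1)\times(s-1)$ matrix $W$. The Gaussian density of such a $Z$ is $\phi_d(g)\phi_{s-1}(T'\eta_S)$ times the standard Gaussian density of $W$.

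We compute the Jacobian of $(\xi,g,W)\mapsto Z$. Let $M$ be the matrix obtained by stacking $ZT$ on $\Pi T$. Its columns are orthogonal to $n$, because $Z'\nu+\eta_S=0$. Write $\mathrm d\xi=T\,\mathrm d\upsilon$ and $\mathrm d\tilde g=\mathrm dg-ZT\,\mathrm d\upsilon$. This change of input coordinates has determinant one, and $\mathrm dx=(\mathrm d\tilde g,0)+M\,\mathrm d\upsilon$. Differentiating $Z\xi=g$, $Z'\nu+\eta_S=0$ and $N'ZT=W$ yields

$$
\begin{aligned}
(\mathrm dZ)\xi&=\mathrm d\tilde g,\\
T'(\mathrm dZ)'\nu&=M'\,\mathrm d(Ln)=M'HM\,\mathrm d\upsilon+[\mathrm d\tilde g],\\
N'(\mathrm dZ)T&=\mathrm dW+[\mathrm d\tilde g,\mathrm d\upsilon],
\end{aligned}
$$

where brackets denote terms linear in their arguments. The left sides are orthonormal coordinates of $\mathrm dZ$. The system is block triangular, so the Jacobian is $\det(M'HM)$.

Given $Z$, the inequalities (2) off $S$ hold with probability $\prod_{k\notin S}\Phi(-\eta_k)$. The area formula therefore gives

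$$
P_S\le\int_{\mathbb S_+}\!\int 1\{x\in\mathcal O_R,(\eta,l\xi)\in A\}\,\phi_d(g)\,\phi_{s-1}(T'\eta_S)\prod_{k\notin S}\Phi(-\eta_k)\ \mathbf E_W\det(M'HM)\,\mathrm dg\,\mathrm d\xi. \tag{A.2}
$$

**Step 2: The determinant.** The expectation in (A.2) does not depend on the frame $T$. Choose $T$ with all but $q$ of its columns orthogonal to $V_S$. The columns of $M$ are independent, and the $j$th equals

$$
(NW_j,0)+(-\nu\,\eta_S'T_j,\ \Pi T_j).
$$

The second summand is orthogonal to $\nu^\perp\times\{0\}$, has norm at most $L$, and vanishes when $T_j\perp V_S$. So $q$ columns have second moment matrix at most $L^2I$, and the others at most $I$.

Since $H\succeq0$, $\det(M'HM)$ is a nonnegative quadratic form in each column separately. Replace the columns one at a time by isotropic Gaussian vectors and apply the Cauchy–Binet formula. With $e_{s-1}(H)$ the elementary symmetric polynomial of the eigenvalues, we obtain

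$$
\mathbf E_W\det(M'HM)\le L^{2q}(s-1)!\,e_{s-1}(H)\le\Lambda^{2q}(s-1)!\,h^{1-s}\det(I+hH). \tag{A.3}
$$

**Step 3: Removing the curvature.** On $\mathcal O_R$ define the measure

$$
\mu(\mathrm dx)=\phi_d(g-h\nu)\det(I+hH)\,\mathrm dx .
$$

For each fixed $\tau>0$, the second component of $x+\tau n$ has norm at most $1+\tau$. Hence Lemma A.2 gives

$$
\int_{\mathcal O_R}\phi_d\big(g-\tfrac{\tau}{L}\nu\big)\det\big(I+\tfrac{\tau}{L}H\big)\,\mathrm dx\le(2+2\tau)^q .
$$

Suppose that $\tau/L=h+b$ with $0\le b\le1/\Lambda$. Since $g'\nu=h-l$ by (A.1), the integrand is at least $\exp(-bl-b^2/2)\ge e^{-2}$ times the density of $\mu$. For each $x$, such values of $\tau$ fill an interval of length at least $1/\Lambda$ inside $(0,2\Lambda^2]$. Integrating over $\tau\in(0,2\Lambda^2]$ gives

$$
\mu(\mathcal O_R)\le2e^2\Lambda^3(5\Lambda^2)^q. \tag{A.4}
$$

The choice of $l$ and $h$ and Stirling's bound give

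$$
\phi_d(g)=e^{s-h^2/2}\phi_d(g-h\nu),\qquad 
\phi(h)\phi_{s-1}(T'\eta_S)=\phi_s(l\xi-\eta_S),\qquad 
(s-1)!\,h^{1-s}e^s\le3\sqrt s\,l^{s-1}.
$$

Write $\xi=y+\rho\omega$, where $\rho=(1-\|y\|^2)^{1/2}$ and $\omega$ is a unit vector in $V_S^\perp$. Then $\mathrm d\xi=\rho^{s-q-2}\,\mathrm dy\,\mathrm d\omega$, and (A.2) and (A.3) become

$$
P_S\le8\sqrt s\,\Lambda^{2q}\int I(x)\,\mu(\mathrm dx), \tag{A.5}
$$

where, with $\Omega_x=\{\omega:\xi\in\mathbb S_+,\ (\eta,l\xi)\in A\}$,

$$
I(x)=l^{s-1}\rho^{s-q-2}\prod_{k\notin S}\Phi(-\eta_k)\int_{\Omega_x}\phi_s(l\xi-\eta_S)\,\mathrm d\omega .
$$

**Step 4: Comparison with the Tobit model.** Let $\delta=\epsilon/(14\kappa\sqrt s\Lambda)$, and let $\mathcal N$ be a lower net, which does not depend on $S$. Fix $x$ and take $\tilde\eta\in\mathcal N$ with $0\le\eta_k-\tilde\eta_k\le2\kappa\delta$ for all $k$. Consider the points

$$
t=l\xi+b+\tau\omega,\qquad \omega\in\Omega_x,\quad b\in V_S,\ \ \|b-3\delta c_S\|\le\delta,\quad \tau\in[\delta/2,\delta].
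$$

They have three properties.

* For $k\in S$ we have $\delta\le t_k-l\xi_k\le5\kappa\delta$. So $t$ has support $S$ and $(\tilde\eta,t)\in A^\epsilon$.
* The vector $t-\tilde\eta_S$ is within $7\kappa\delta\sqrt s\le1/(2\Lambda)$ of $l\xi-\eta_S$, whose norm is at most $2\Lambda$. So $\phi_s(t-\tilde\eta_S)\ge e^{-2}\phi_s(l\xi-\eta_S)$.
* The map $(b,\tau,\omega)\mapsto t$ is one-to-one. Its Jacobian is $(l\rho+\tau)^{s-q-1}\ge(\delta/2)(l\rho)^{s-q-2}$, because $s\ge q+2$.

Also $\Phi(-\tilde\eta_k)\ge\Phi(-\eta_k)$, and the ball of $b$'s has volume at least $(\delta/\sqrt s)^q$. Consequently,

$$
P\big\{(\tilde\eta,(\tilde\eta+z)_+)\in A^\epsilon,\ \operatorname{supp}(\tilde\eta+z)_+=S\big\}\ge e^{-2}(\delta/2)^2(\delta/\sqrt s)^q\Lambda^{-q-1}I(x).
$$

Bound the left side by its sum over $\tilde\eta\in\mathcal N$, and insert the result in (A.5). Apply (A.4) and sum over $S$, noting that the events for different $S$ are disjoint. The size of $\mathcal N$ and all the other factors are bounded by $(\kappa sR/\epsilon)^{C(p+1)}$. ∎

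## A.3. Proof of Corollary 2.1

Put $\Psi(\eta)=\sum_k\psi(\eta_k)$ and $N(\eta)=\sum_k\Phi(\eta_k)$. First let $t=(\eta+z)_+$. For $|\lambda|\le1$,

$$
\log\mathbf E\,e^{\lambda(t_k-\psi(\eta_k))}\le C\lambda^2\psi(\eta_k).
$$

For $\eta_k\ge0$ this follows from Gaussian concentration and $\psi(\eta_k)\ge\phi(0)$. For $\eta_k<0$ the left side is at most $\lambda^2\mathbf E[t_k^2e^{t_k}]$, and $\mathbf E[t_k^2e^{t_k}]/\mathbf Et_k$ increases in $\eta_k$ by the monotone likelihood ratio property.

Chernoff's bound now shows that for $x\ge1$, with probability at least $1-8e^{-x}$,

$$
\Big|\sum_kg_k\{t_k-\psi(\eta_k)\}\Big|\le C(\sqrt{\Psi x}+x),\qquad 
\big||\operatorname{supp}t|-N\big|\le C(\sqrt{Nx}+x), \tag{A.6}
$$

for the three choices $g_k=1$, $c_k/\kappa$ and $c_k\theta_k/\kappa$.

Fix integers $s\ge p+3$ and $R\ge1$, and let $\epsilon=1/(sR^2)$. Consider pairs $(\eta,t)$ with $\|\eta\|_\infty\le R$, $|\operatorname{supp}t|=s$ and $\|t\|\le2R\sqrt s$. On the event in Theorem 2.1, $(\hat\eta,\hat t)$ is such a pair.

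Suppose that an $\epsilon$-neighbor $(\tilde\eta,\tilde t)$ satisfies (A.6). Then $\Psi(\tilde\eta)$ and $N(\tilde\eta)$ are at most $C(Rs+x)$. The functions $\log\psi$ and $\log\Phi$ are $CR$-Lipschitz on $[-R-1,R+1]$. So passing from $(\tilde\eta,\tilde t)$ to $(\eta,t)$ changes each sum in (A.6) by at most $Cx$, and $(\eta,t)$ satisfies (A.6) with a larger constant.

Apply Theorem 2.1 to the set of such pairs that violate this weaker version. Take $x$ to be a large multiple of $(p+1)\log(\kappa sR)+\log(1/\gamma)$. The resulting probability is at most $\gamma/(sR)^2$. Summing over $s$ and $R$ shows that, outside an event of probability $\gamma$, the pair $(\hat\eta,\hat t)$ satisfies (A.6) with $x=\hat x$ and a larger $C$ whenever $\hat s\ge p+3$. This gives the second claim.

Since $\hat\theta=\sum c_k\theta_k\hat t_k/\sum c_k\hat t_k$, the error in the first claim is at most $C\kappa(\sqrt{\hat x/\Psi}+\hat x/\Psi)$. It is also at most $2$. So the claim is trivial unless $\hat s$ exceeds a large multiple of $\hat x$, in which case $N\ge\hat s/2$.

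The sources with $\Phi(\hat\eta_k)\le\hat s/(4K)$ contribute at most $\hat s/4$ to $N$. The others have $\hat\eta_k\ge-\sqrt{2\log(4K/\hat s)}$. Since $\Phi(x)\le C(1+x_-)\psi(x)$, we obtain $\hat s\le C\Psi\sqrt{\log(eK/\hat s)}$. This proves the first claim. ∎

## A.4. Proof of Theorem 3.1

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$.

**Lemma A.3.** *Under Assumption 2.1, for every nonnegative unit vector $\zeta\in\mathbf R^K$ and every $\tau>0$,*

$$
\mathbf E\Big[1\{\mathcal E,\ \operatorname{supp}\zeta\subset\hat S,\ -\zeta'\hat\eta\ge\tau\}\prod_{j>\hat s}\Big(1+\frac{\tau\,(\zeta'\hat v)\,\lambda_j}{\|\Gamma r\|}\Big)\Big]\le e^{-\tau^2/2}.
$$

**Proof:** Let $g=\sum_k\zeta_kZ_k$. Condition on $\hat m_0$ and on all the $Z_k-\zeta_kg$, which are independent of $g$. Let $f(g)=\|r\|^2/2$. This is the infimum of half the squared residual over strictly positive weights.

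For such weights put $b(w)=\sum_k\zeta_k\sigma_kw_k>0$. The residual is affine in $(w,b(w)g)$. As we form convex combinations of two such pairs, the corresponding $g$ runs through the whole segment between the two original values. Hence $f$ has convex sublevel sets.

Let $\mathcal O$ be the open set of $g$ on which $\mathcal E$, the conclusions of Lemma A.1, and $\operatorname{supp}\zeta\subset\hat S$ hold. There $\hat S$ is locally constant, $\hat w$ is smooth, and $\nabla f=-(\zeta'\hat v)\Gamma r$ by the envelope theorem. So $n=-\nu$.

Consider the directions that are orthogonal to $\nu$ and annihilated by the derivative of $\hat w$. They form a subspace of codimension at most $\hat s$, on which the quadratic forms of $B$ and $(\zeta'\hat v)\Sigma/\|\Gamma r\|$ agree. By the Courant–Fischer theorem and $B\succeq0$, $\det(I+\tau B)$ is at least the product in the statement.

Lemma A.2 gives $\int_{\mathcal O}\phi_d(g-\tau\nu)\det(I+\tau B)\,\mathrm dg\le1$. On the event in question, (2) gives $g'\nu=-\zeta'\hat\eta\ge\tau$, so that $\phi_d(g-\tau\nu)\ge e^{\tau^2/2}\phi_d(g)$. ∎

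By Assumption 3.1(ii)–(iii), the portmanteau theorem and compactness of the unit sphere, there is $\delta>0$ such that for large $K$,

$$
G_K\{\sigma=1,\ \beta'u\ge\delta\|\beta\|\}\ge\delta\quad\text{for all }\beta, \tag{A.7}
$$

and the same holds for $G$.

**Lemma A.4.** *Under Assumption 3.1(ii)–(iii), each $Q_\alpha$ is well defined. Let $\alpha_K\in\mathbf R$ converge to $\alpha\in[-\infty,\infty]$. Suppose that the probability measures $\tilde Q_K\propto\varrho_{\alpha_K,\beta_K}G_K$ satisfy $\int u\,d\tilde Q_K\to0$. Then $\tilde Q_K\to Q_\alpha$ weakly. Moreover,*

$$
\beta_K\to\beta_\alpha\ \text{ if }\alpha\in\mathbf R,\qquad 
\beta_K=O(\alpha_K)\ \text{ if }\alpha=\infty,\qquad 
\beta_K=O(1/|\alpha_K|)\ \text{ if }\alpha=-\infty .
$$

*The same holds with $G$ in place of $G_K$. In particular, $\alpha\mapsto Q_\alpha$ is continuous.*

**Proof:** In each case $\varrho$ is a nonnegative, nondecreasing function of $\beta'u$ that is integrable at $-\infty$. The balance equation is therefore the first-order condition of a convex function of $\beta$, which is coercive by (A.7). So a solution exists.

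For two solutions, $\int(\beta-\tilde\beta)'u\,(\varrho_{\alpha,\beta}-\varrho_{\alpha,\tilde\beta})\,dG=0$. The integrand is nonnegative, so the two densities agree almost everywhere. For real $\alpha$, strict monotonicity also gives $\beta=\tilde\beta$.

Put $b_K=\|\beta_K\|$. We claim that

$$
\text{no subsequence has } b_K\to\infty \text{ and } \alpha_K/b_K\to\alpha^*\in(-\delta,0]. \tag{A.8}
$$

Otherwise we may assume $\beta_K/b_K\to\beta^*$. Since $\psi(x)-x_+$ is bounded, $\varrho_{\alpha_K,\beta_K}/b_K$ converges uniformly to $\sigma^{-2}(\alpha^*+\beta^{*\prime}u)_+$. This limit has positive mass by (A.7) and is carried by $\{\beta^{*\prime}u>0\}$, which contradicts balance.

If $\alpha$ is real, (A.8) shows that $\beta_K$ is bounded, and every limit point solves the balance equation.

If $\alpha=\infty$, (A.8) shows that $\beta_K/\alpha_K$ is bounded. Along subsequences, $\varrho_{\alpha_K,\beta_K}/\alpha_K$ converges uniformly to a balanced density of the form $\varrho_{\infty,\beta}$.

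If $\alpha=-\infty$, (A.8) gives $\delta b_K\le(1+o(1))|\alpha_K|$. Put $\ell_1=\alpha_K+\delta b_K$ and $\ell_2=\alpha_K+\delta b_K/2$. Eventually $\ell_2<0$ and $\ell_1+\ell_2\le\alpha_K/3$. By balance and boundedness of $u$, the probability $\tilde Q_K\{\beta_K'u\le\delta b_K/2\}$ stays away from zero. By (A.7) it is at most $\kappa\psi(\ell_2)/(\delta\psi(\ell_1))$. The ratio $\psi(x)/\phi(x)=\int_0^\infty te^{xt-t^2/2}\mathrm dt$ is increasing, so

$$
C\ge\frac{\psi(\ell_1)}{\psi(\ell_2)}\ge\frac{\phi(\ell_1)}{\phi(\ell_2)}\ge\exp(\delta b_K|\alpha_K|/12).
$$

Thus $|\alpha_K|\beta_K$ is bounded. Now use $\psi(x)\sim\phi(x)/x^2$ as $x\to-\infty$, and the finiteness of the set of noise levels. Along a subsequence with $|\alpha_K|\beta_K\to\beta$, the function $\varrho_{\alpha_K,\beta_K}/\psi(\alpha_K)$ converges uniformly to $\varrho_{-\infty,\beta}$, which is balanced.

In all three cases, uniqueness identifies the limit as $Q_\alpha$. ∎

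We turn to the theorem. Put $L_K=\sqrt{\log K}$ and write $\ell(u)=\hat\alpha+\hat\beta'u$. Events of vanishing probability are discarded as we go.

**Step 1: The fit is imperfect.** Let $\Gamma^+$ be the pseudoinverse. Let $\omega$ be the normalized projection of $Z_0$ on the orthogonal complement of $\Gamma^+F\mathbf R^p$ within the range of $\Gamma$. If $\Gamma r=0$, then

$$
0=\omega'\Gamma^+r=\sigma_0\,\omega'Z_0-\sum_k\hat v_k\,\omega'Z_k .
$$

The variable $(\omega'Z_0)^2$ is chi-squared with at least $\operatorname{rank}(\Sigma)-p$ degrees of freedom, while the sum is $O_P(L_K)$. Hence $P(\mathcal E)\to1$.

**Step 2: The traits are balanced.** By (A.7), the minimizer of $\sum_ke^{\beta'u_k}$ is bounded. It yields weights $w^0$ with $\sum_kw_k^0u_k=0$ and $\max_kw^0_k\le C/K$.

Let $\varepsilon_k=\sigma_k\Gamma Z_k$, let $P_F$ be the projection on the range of $F$, and let $P_F^\perp=I-P_F$. Then

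$$
\|r\|^2\le\Big\|\varepsilon_0-\sum_kw_k^0\varepsilon_k\Big\|^2,\qquad 
\|P_F^\perp r\|^2\ge\|P_F^\perp\varepsilon_0\|^2-2\max_{k\ge1}|\varepsilon_0'P_F^\perp\varepsilon_k| . \tag{A.9}
$$

Conditioning on $Z_0$ shows that all cross terms are $O_P\{(\operatorname{tr}\Sigma^2)^{1/2}L_K\}$. Also $\|\sum_kw_k^0\varepsilon_k\|^2=O_P(\operatorname{tr}\Sigma/K)$ and $\max_{k\ge0}\|P_F\varepsilon_k\|^2=O_P(\lambda_1\log K)$. Subtract the two inequalities and use $F\hat u=P_F(\varepsilon_0-\sum_k\hat w_k\varepsilon_k-r)$ to obtain

$$
\|P_Fr\|^2+\|F\hat u\|^2=O_P\big(K^{-1}\operatorname{tr}\Sigma+(\operatorname{tr}\Sigma^2)^{1/2}\log K\big). \tag{A.10}
$$

Hence $\hat u\to_P0$, and we may assume $\|\hat u\|\le\delta/2$.

**Step 3: The size of the index.** Apply Lemma A.3 to the coordinate vectors with $\tau=2L_K$. It shows that $\hat\eta_k\ge-2L_K$ for all $k\in\hat S$, outside an event of probability $1/K$. Therefore

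$$
\hat\alpha+\delta\|\hat\beta\|/2\ge\ell(\hat u)=\hat v'\hat\eta\ge-2L_K .
$$

If $k\notin\hat S$, then $\nu$ equals its counterpart computed without source $k$, which is independent of $Z_k$. By (2), $\hat\eta_k\le2L_K$ for all $k\notin\hat S$, outside an event of probability $1/K$.

If $\hat s<\delta K$, one of the sources counted in (A.7) at $\hat\beta$ is inactive. Then $\hat\alpha+\delta\|\hat\beta\|\le2L_K$. In all cases, (2) gives $\hat\alpha+\delta\|\hat\beta\|\le\max_k\|Z_k\|\le\sqrt d+2L_K$. Thus

$$
\|\hat\eta\|_\infty\le CL_K\ \text{ if }\hat s<\delta K,\qquad 
\|\hat\eta\|_\infty\le C(\sqrt d+L_K)\ \text{ always}. \tag{A.11}
$$

**Step 4: Enough sources are used.** Let $s_0=\lfloor(\log K)^{3/4}\rfloor$ and $J=\lfloor(\log K)^{7/8}\rfloor$. We show that $P\{\hat s\le s_0\}\to0$.

On $\{\hat S=S\}$, the pair $(\hat\eta,\nu)$ is a function of $\hat m_0$ and $(Z_k)_{k\in S}$. Given these, (2) holds off $S$ with probability at most $\exp\{|S|-N(\hat\eta)\}$. By a union bound over the sets with $|S|\le s_0$, we may assume that $N(\hat\eta)\le(\log K)^2$ on $\{\hat s\le s_0\}$. Then (A.7) gives $\hat\alpha+\delta\|\hat\beta\|\le-L_K$. Both $\ell(0)$ and $\ell(\hat u)$ are therefore at most $-L_K$.

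By (1), the bound on $\ell(0)$ says that

$$
L_K\|\Gamma r\|\le\sigma_0r'\Gamma Z_0-\|r\|^2 .
$$

Split $Z_0=Z^{(1)}+Z^{(2)}$, where $Z^{(1)}$ is the component along the first $J$ eigenvectors of $\Sigma$. The right side is at most $\sigma_0\|\Gamma r\|\|Z^{(1)}\|+\sigma_0^2\|\Gamma Z^{(2)}\|^2/4$. Put $\bar\lambda=\sum_{j>J}\lambda_j>0$. We have $\|Z^{(1)}\|=o_P(L_K)$ and $\|\Gamma Z^{(2)}\|^2=O_P(\bar\lambda)$. Since $L_K^2/J\to\infty$, we may assume that

$$
L_K/(2\|\Gamma r\|)\ge J/\bar\lambda .
$$

Furthermore,

$$
\prod_{j>s_0}(1+J\lambda_j/\bar\lambda)\ge2^{J-s_0}.
$$

If $J\lambda_J\ge\bar\lambda$, this follows from the factors with $j\le J$. Otherwise it follows from those with $j>J$, because $1+x\ge2^x$ on $[0,1]$.

By (A.11), an upper net with $(\log K)^{C}$ points contains an $\eta$ with $0\le\eta_k-\hat\eta_k\le1/L_K$ for all $k$. This $\eta$ satisfies

$$
\sum_k\exp\{-(\eta_k)_-^2/2\}\le CL_KN(\hat\eta)\le(\log K)^3 . \tag{A.12}
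$$

Fix a net point $\eta$ satisfying (A.12) and a set $S$ with $|S|\le s_0$. Write the negative part of $\eta_S$ as $\tau\zeta$, with $\zeta$ a unit vector. On the event that this pair $(\eta,S)$ occurs,

$$
\tau\,\zeta'\hat v\ge-\ell(\hat u)-1/L_K\ge L_K/2\qquad\text{and}\qquad-\zeta'\hat\eta\ge\tau>0 .
$$

By Lemma A.3, that event has probability at most $2^{s_0-J}\prod_{k\in S}\exp\{-(\eta_k)_-^2/2\}$. Summing over $S$ and $\eta$ gives at most $s_0(\log K)^{C+3s_0}2^{s_0-J}$, which tends to zero.

**Step 5: Conclusion.** Apply Corollary 2.1 with $\gamma=1/\log K$. If $s_0<\hat s<\delta K$, then $\hat x=O(\log\hat s)$ by (A.11), and $\sqrt{\log K}\le\hat s^{2/3}$. If $\hat s\ge\delta K$, then $\hat x=o(K)$ and $K/\hat s$ is bounded. In both cases the error bound vanishes.

Hence $\hat s/N(\hat\eta)\to_P1$, and for each continuous $h$,

$$
\sum_k\{\hat w_k-\pi_k(\hat\eta)\}\,h(u_k,\sigma_k,\theta_k)\to_P0 .
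$$

Taking $h$ to be the coordinates of $u$, Step 2 gives $\sum_k\pi_k(\hat\eta)u_k\to_P0$. Pass to subsequences on which these limits hold almost surely. Lemma A.4 and compactness of $[-\infty,\infty]$ then give (i).

For (ii), (A.7) gives $N(\hat\eta)\ge\delta K\Phi(\hat\alpha)$. So $\hat s/K\to_P0$ forces $\hat\alpha\to_P-\infty$. Conversely, if $\hat\alpha\to_P-\infty$, then $\hat\beta\to_P0$ by Lemma A.4, and $N(\hat\eta)/K\to_P0$. The two limits follow from (i) and continuity of $Q_\alpha$. Finally, $\hat s\le\operatorname{rank}(\Sigma)+p+1$ by Lemma A.1. ∎

## A.5. Proof of Theorem 3.2

For distinct real $\alpha$ and $\tilde\alpha$, balance and strict monotonicity of $\psi$ give

$$
(\alpha-\tilde\alpha)\{\mathcal M(\alpha)-\mathcal M(\tilde\alpha)\}
=\int\{\alpha-\tilde\alpha+(\beta_\alpha-\beta_{\tilde\alpha})'u\}(\varrho_{\alpha,\beta_\alpha}-\varrho_{\tilde\alpha,\beta_{\tilde\alpha}})\,dG>0 .
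$$

Continuity of $\mathcal M$ on $[-\infty,\infty]$ follows from Lemma A.4 and (A.7).

Rescaling all the data leaves $\hat w$ and $\hat\eta$ unchanged, so let $\Gamma=I_d$. By (A.9) and (A.10), $\|P_Fr\|^2=o_P(d)$ and $\|r\|^2=\sigma_0^2d\,(1+o_P(1))$. Let $Z=[Z_1,\dots,Z_K]$. Since $K/d\to0$, the standard bounds on the singular values of Gaussian matrices give, in operator norm,

$$
\|Z'P_F^\perp Z/d-I_K\|=o_P(1),\qquad\|Z'P_F\|=O_P(\sqrt K).
$$

Put $z=Z'P_F^\perp Z_0/\|P_F^\perp Z_0\|\sim N(0,I_K)$ and $t=\sqrt d\,\hat v/\sigma_0$. Since $P_F^\perp r=P_F^\perp(\sigma_0Z_0-Z\hat v)$, we have

$$
Z'\nu=z-t+\Delta,\qquad\|\Delta\|=o_P(\sqrt K+\|t\|).
$$

Condition (2) now reads $t=(\hat\eta+z+\Delta)_+$. In particular, $\|t\|=O_P\big(\sqrt K\{1+\max_k(\hat\eta_k)_+\}\big)$. Because the weights sum to one,

$$
\frac{\sqrt d}{\sigma_0K}=\frac1K\sum_k\frac{(\hat\eta_k+z_k)_+}{\sigma_k}+o_P\Big(1+\max_k(\hat\eta_k)_+\Big).
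$$

The summands are Lipschitz in $(\alpha,\beta)$, so the law of large numbers holds for this average uniformly on bounded sets of $(\alpha,\beta)$. Pass to a subsequence on which all these limits, and those of Step 5 above, hold almost surely. Along any further subsequence with $\hat\alpha\to\alpha$, Lemma A.4 leaves three cases.

* If $\alpha$ is real, then $\hat\beta\to\beta_\alpha$, and the right side tends to $\mathcal M(\alpha)$.
* If $\alpha=-\infty$, then $\max_k\hat\eta_k\to-\infty$, and the right side tends to $0$.
* If $\alpha=\infty$, then $\max_k\hat\eta_k=O(\hat\alpha)$, and by (A.7) the right side is at least $(\delta-o(1))\hat\alpha\to\infty$.

In every case $\mathcal M(\alpha)=\chi/\sigma_0$. ∎
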